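# Sections of the Delivery Slot Pricing Value Function Are Arbitrary up to an Affine Term: Four Slots with Time-Varying Revenues, or Five Slots Shared by Several Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes the value function of a revenue management problem can take when customers substitute between capacitated delivery slots. We fix the arrival probability and any regular choice model with strict substitution, such as the multinomial logit model. For one area with $\bar s\ge4$ slots, we show that every function on a finite box in $\bar s-1$ dimensions equals a section of the value function, up to an affine term. This requires suitable capacities, a suitable horizon, and order revenues that depend on the slot and on time. For logit demand with a bounded price interval, and marginal costs at most the largest revenue per order, arbitrarily small revenue variations produce every sufficiently small function. With $\bar s\ge5$ slots shared by several areas, every function on a box in $\bar s-2$ dimensions arises in a time-invariant problem with a convex delivery cost. Hence no shape property that is insensitive to affine terms and inherited by sections, such as concave extensibility or submodularity, holds throughout these classes of problems.

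## 1 Introduction

### 1.1 Value Function Structure and Attended Home Delivery

An online grocer offers each customer a menu of delivery time slots and sets a charge for each. The best charges depend on the opportunity cost of an order, which is a difference of two values of a dynamic program (DP). This DP is too large to solve, so its value function is approximated, for example by an affine function [4]. To improve on such an approximation, one would like to know what the non-affine part of the value function looks like.

Lebedev, Goulart and Margellos [1] proposed that it has a concave extension. They derived this from an assumption on the one-step recursion, which they argued holds when arrivals are rare. Later work added submodularity [2] and built a cutting-plane algorithm on the two properties [3].

The same question runs through choice-based revenue management [5, 6, 7]. Concavity is classical for one product [8]. Monotone opportunity costs are known for two logit products [9], for vertically differentiated products [10] and for two-resource networks [11]. Optimal logit prices need not be monotone [7, 10], which has motivated the use of opportunity costs as a better-behaved learning target [12].

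We show that, with enough slots, the non-affine part can be anything on a prescribed section of the state space. Four slots suffice if order revenues vary over time (Theorems 1 and 2). Five suffice in the time-invariant, multi-area model of [1] (Theorem 3). The substitution between slots may be arbitrarily weak. By contrast, with independent demands and affine costs, the value function is a sum of concave functions of one variable. A counterexample rules out one conjectured property, whereas these theorems rule out all such properties at once.

Results of this type go back to the Sonnenschein–Mantel–Debreu theorem [13]. In dynamic optimisation, Boldrin and Montrucchio [14] showed that any smooth map is an optimal policy for some concave return function. There the return function is free. In Theorem 1, demand and cost are given, and only linear revenues are fitted to the target. We use three ideas from elsewhere:

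- treating structural properties as closed convex cones [15];
- building functions by addition and by optimising out auxiliary variables, as in valued constraint satisfaction [16];
- storing random outcomes in inventory, as in hardness proofs for online matching [17].

Section 2 sets up the DP and Section 3 states the results, which we prove in Section 4. Section 5 gives a small example and Section 6 concludes. The supporting lemmata are proved in the Appendix.

### 1.2 Notation

We write $1_s$ or $1_{a,s}$ for a unit vector, $\mathbf 1$ for the vector of ones, $[\,\cdot\,]$ for an indicator, and $u^\pm=\max(\pm u,0)$. A *box* is a set $Y=\{y\in\mathbb Z^n: 0\le y\le\bar y\}$ with $\bar y\ge\mathbf 1$.

## 2 Revenue Management Problem Formulation

### 2.1 Problem Statement

We follow [1], with a general choice model. There are finitely many areas $a$, slots $s\in S=\{1,\dots,\bar s\}$ and periods $t=1,\dots,\bar t$. In each period at most one customer arrives. She comes from area $a$ with probability $\lambda\pi(a)$, where $\lambda\in(0,1)$ and $\sum_a\pi(a)=1$.

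The customer is shown charges $d_s\in D_s\cup\{\infty\}$, where $D_s\subseteq\mathbb R$ and $d_s=\infty$ closes slot $s$. She books slot $s$ with probability $\Pi_s(d)$, and closed slots are never booked. The *logit model* is
$$
\Pi_s(d)=\frac{v_s}{1+\sum_kv_k},\qquad v_s=\exp(\beta_c+\beta_s+\beta_dd_s),\qquad\beta_d<0 .
$$

The state $x=(x_{a,s})$ counts orders and lies in a box $X$ with capacities $\bar x$. An order in slot $s$ and period $t$ earns its charge plus a revenue $r_{s,t}$. The delivery cost $C(x)\in\mathbb R$ is paid at the end. The problem is *time-invariant* if $r_{s,t}$ is a constant $r$, as in [1]. When there is one area, we omit the index $a$.

### 2.2 Dynamic Programming Formulation

For a vector of margins $m\in[-\infty,\infty)^S$, let
$$
H(m):=\sup_d\sum_{s\text{ open}}\Pi_s(d)(d_s+m_s),
$$
where slots with $m_s=-\infty$ must be closed. The value function satisfies $V_{\bar t+1}=-C$ and
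$$
V_t(x)=V_{t+1}(x)+\lambda\sum_a\pi(a)\,H\Big(\big(r_{s,t}+V_{t+1}(x+1_{a,s})-V_{t+1}(x)\big)_{s\in S}\Big).\tag{1}
$$
Throughout, functions take the value $-\infty$ outside their box. In the time-invariant case we write (1) as $V_t=\mathcal TV_{t+1}$.

## 3 Arbitrary Shape Theorems

### 3.1 Definitions

**Definition 1.** Let $Y\subset\mathbb Z^n$ be a box with $n\le\bar s$. For $y\in Y$, let $x(y)$ be the state with $y_s$ orders from area 1 in slot $s\le n$ and no other orders. A function $V$ *has shape* $F:Y\to\mathbb R$ if $y\mapsto V(x(y))-F(y)$ is affine on $Y$.

**Definition 2.** A *shape cone* on $X$ is a closed convex cone of functions $X\to\mathbb R$ that contains all affine functions.

The concave extensible functions, meaning the restrictions to $X$ of concave functions, form a shape cone. So do the submodular functions, the componentwise concave functions and the L$^\natural$-concave functions.

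### 3.2 Assumptions

Let $q_s$ be the supremum of $\Pi_s(d)$ when only slot $s$ is open. The following two assumptions are in force throughout.

**Assumption 1 (regularity).** Closing a slot does not decrease the booking probability of any other slot, and $H(0)<\infty$.

**Assumption 2 (strict substitution).** All $q_s$ are positive, and there is $\kappa\in(0,1]$ such that
$$
\Pi_s(d)\le q_s-\kappa\sum_{k\in S\setminus\{s\}}\Pi_k(d)\qquad\text{for all }s\text{ and }d.
$$

The logit model satisfies both assumptions for all parameters and all non-empty sets $D_s$. Indeed, $\Pi_s=\frac{v_s}{1+v_s}(1-\sum_{k\ne s}\Pi_k)$, so we may take $\kappa=\min_sq_s$. This covers unrestricted prices, price intervals and fixed prices with availability control.

By compactness, Assumption 2 also holds if the sets $D_s$ are compact, $\Pi$ is continuous, and opening a slot strictly lowers the probability of every other open slot. Mixed logit models with compact price sets are an example.

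### 3.3 Statement of Main Results

In each statement, the choice model and $\lambda\in(0,1)$ are given.

**Theorem 1.** Consider one area with $\bar s\ge4$ slots and a box $Y\subset\mathbb Z^{\bar s-1}$. There are capacities $\bar x$ and a horizon $\bar t$ with the following property. For every cost $C$ and every $F:Y\to\mathbb R$, there are revenues $r_{s,t}\ge0$ for which $V_1$ has shape $F$.

The revenues in Theorem 1 may be very large. Under a price cap, small variations suffice.

**Theorem 2.** Consider one area with $\bar s\ge4$ slots, the logit model with $D_s=[\underline d,\bar d]$, and a box $Y\subset\mathbb Z^{\bar s-1}$. There are capacities $\bar x$ with the following property. Let $\eta>0$, and let $r$ and $C$ satisfy $C(x+1_s)-C(x)\le r+\bar d$ whenever $x,x+1_s\in X$. Then there are a horizon and $\varepsilon>0$ such that every $F$ with $\max_Y|F|\le\varepsilon$ is the shape of $V_1$ for some revenues $r_{s,t}\in[r,r+\eta]$.

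Time dependence can be removed if several areas share the slots.

**Theorem 3.** Let $\bar s\ge5$ and let $Y\subset\mathbb Z^{\bar s-2}$ be a box. There are areas, probabilities $\pi(a)$, capacities and a horizon with the following property. Every $F:Y\to\mathbb R$ is the shape of $V_1$ in a time-invariant problem with some revenue $r$ and some cost
$$
C(x)=\sum_{a,s}c_{a,s}x_{a,s}+\sum_s\varphi_s\Big(\sum_ax_{a,s}\Big),\tag{2}
$$
where $c_{a,s}\ge0$ and each $\varphi_s$ is non-negative, non-decreasing and convex.

The cost (2) is convex and supermodular. We do not require it to satisfy the marginal cost bound of Theorem 2.

All three theorems rest on the next result, which needs only three slots.

**Proposition 4.** Consider the time-invariant problem with one area and $\bar s\ge3$ slots, and a box $Y\subset\mathbb Z^{\bar s}$. There is a box $X\supseteq Y$, independent of $\lambda$ and $r$, with the following property. If $\mathcal K$ is a shape cone on $X$ and $\mathcal T\mathcal K\subseteq\mathcal K$, then every function on $Y$ is the restriction of a member of $\mathcal K$.

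Thus, for suitable capacities, there is no $\lambda$ for which $\mathcal T$ preserves the class of all concave extensible functions, or the class of all submodular functions. Inductions such as those in [1, 2] therefore need further restrictions, however small $\lambda$ is.

The optimal policy is equally unconstrained.

**Corollary 5.** Consider one area with $\bar s\ge4$ slots, the logit model with $D_s=[\underline d,\bar d]$, and a box $Y\subset\mathbb Z^{\bar s-1}$. For every map $\sigma:Y\to[\underline d,\bar d]\cup\{\infty\}$, there is a problem with zero cost and real revenues $r_{s,t}$ in which, for every $y\in Y$, the unique optimal first-period charge for slot 1 in state $x(y)$ is $\sigma(y)$.

## 4 Invariant Cones and Realisation of Shapes

We first show that sums and DP steps together generate all functions. We then use one spare slot to form sums inside a single DP, and a second spare slot to remove time dependence.

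### 4.1 Invariant Cones

#### 4.1.1 Reformulation without Charges

When revenues are large, charges matter only through their effect on demand. We therefore define
$$
h(m):=\sup_d\sum_{s\text{ open}}\Pi_s(d)m_s .
$$
This function is non-negative, non-decreasing, positively homogeneous and 1-Lipschitz in the maximum norm.

**Lemma 6.**

(a) Slots with non-positive margins may be closed, so $h(m)=h(m^+)$.

(b) If $\kappa m_s\ge m_k^+$ for all $k\ne s$, then $h(m)=q_sm_s$.

(c) As $K\to\infty$, $H(Km)/K\to h(m)$, uniformly when the finite entries of $m$ are bounded.

In case (b) we say that slot $s$ *blocks* the other slots.

For a revenue vector $p\in\mathbb R^S$, let
$$
(\mathcal A_pW)(x):=h\big((p_s+W(x+1_s)-W(x))_{s\in S}\big).
$$
The *reduced problem* replaces $H$ by $h$ in (1), so its one-period operator is $W\mapsto W+\lambda\mathcal A_pW$. We regard the suprema defining $h$ as attained. A slot offered alone then sells with probability $q_s$.

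Let $\Phi^p_\tau$ be the flow of the Lipschitz differential equation $\dot W=\mathcal A_pW$. It describes the reduced problem with unit-rate Poisson arrivals over a time $\tau$. Both the step and the flow are non-expansive in the maximum norm. A sufficiently negative $p_s$ keeps slot $s$ closed. For affine $\ell$,
$$
\Phi^p_\tau(W+\ell)=\Phi_\tau^{p+\nabla\ell}W+\ell,\tag{3}
$$
and the same identity holds for the step.

Call a shape cone *invariant* if every $\Phi^p_\tau$ maps it into itself.

A shape cone preserved by $W\mapsto W+\lambda\mathcal A_0W$ is invariant. Indeed, by convexity it is preserved by all smaller steps. It is then preserved by $\Phi^0_\tau$, since Euler's method converges, and by $\Phi^p_\tau$, by (3).

Lemma 6(c) gives $\mathcal T(KW)/K\to W+\lambda\mathcal A_0W$. Hence every shape cone preserved by $\mathcal T$ is invariant.

**Lemma 7.** Let $\mathcal K$ be an invariant cone on $X$ and let $s\in S$.

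(a) For every Poisson variable $N$ with positive mean, $\mathcal K$ contains $\mathbb E\min(N,\bar x_s-x_s)$. The second difference of this function at $x_s$ is $-\mathbb P(N=\bar x_s-x_s)$.

(b) If $W\in\mathcal K$, then $Q_sW\in\mathcal K$, where
$$
(Q_sW)(x):=\max\{W(x+k1_s):k\ge0,\ x_s+k\in\{\bar x_s-1,\bar x_s\}\}.
$$

(c) For every box $Y\subseteq X$, the closure of the set of restrictions $\mathcal K|_Y$ is an invariant cone on $Y$.

#### 4.1.2 Proof of Proposition 4

Let $\mathcal K_X$ be the intersection of all invariant cones on $X$. We prove that
$$
\mathcal K_X|_Y=\mathbb R^Y\quad\text{for some box }X\supseteq Y.\tag{4}
$$
This implies the proposition, since $\mathcal K_X$ depends on neither $\lambda$ nor $r$.

By Lemma 7(c), the closed cones $\overline{\mathcal K_X|_Y}$ are invariant and increase with $X$. Let $\mathcal K(Y)$ be the closure of their union. It is an invariant cone, and $\mathcal K(Y')|_Y\subseteq\mathcal K(Y)$ whenever $Y\subseteq Y'$.

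It suffices to show that $\mathcal K(Y)=\mathbb R^Y$. A dense convex subset of $\mathbb R^Y$ is the whole space. The union therefore contains the point indicators and their negatives. These finitely many functions lie in a single $\overline{\mathcal K_X|_Y}$, and the same fact about dense convex sets gives (4).

Each step below is proved for all boxes $Y$. We write $\theta_s:=[x_s=\bar y_s]$, and $\theta_s'$ for the corresponding indicator on a larger box $Y'$. On the top two levels of slot $s$, the function $\theta_s$ is affine. The *top square* of two slots is the set on which both are in their top two levels.

*Step 1: $-\theta_i\theta_j\in\mathcal K(Y)$ for $i\ne j$.*

Let $p=\kappa1_i+1_j$ and $W=\Phi^p_\tau0$. This function depends only on $x_i$ and $x_j$. By Lemma 6(b), on the top square,
$$
W=\tau\big(q_j(1-\theta_j)+\kappa q_i(1-\theta_i)\theta_j\big)+O(\tau^2).
$$
For small $\tau$, its mixed difference is negative. After scaling and adding an affine function, $W=-\theta_i\theta_j$ on the top square. Since $-\theta_i\theta_j$ is non-increasing, $Q_iQ_jW=-\theta_i\theta_j$ on all of $Y$.

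*Step 2: some function in $\mathcal K(Y)$ equals $-|\theta_2-\theta_3|$ on the top square of slots 2 and 3.*

Let $Y'$ have one more level than $Y$ in slot 1. By Step 1, $\mathcal K(Y')$ contains
$$
W=x_1-\bar y_1-\theta_1'\theta_2-\theta_1'\theta_3 .
$$
On $Y$ we have $Q_1W=(1-\theta_2-\theta_3)^+$. The claim follows from
$$
-|\theta_2-\theta_3|=2(1-\theta_2-\theta_3)^++\theta_2+\theta_3-2 .
$$

*Step 3: there is $\delta>0$ such that $W_\rho:=-x_1^2-2\rho x_1\theta_2\in\mathcal K(Y)$ for $\rho=0,\delta,2\delta,\dots$.*

This is the central step. It strengthens the interaction between two slots without adding curvature in slot 1.

For $\rho=0$, apply Lemma 7(a) to slot 1, with capacity and Poisson mean both equal to $L$. For bounded $x_1$, the ratio $\mathbb P(N=L-x_1)/\mathbb P(N=L)$ tends to 1 as $L\to\infty$. After scaling and subtracting affine functions, we obtain $-x_1^2$ in the limit.

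Suppose the claim holds for $\rho$ and all boxes. Form $Y'$ from $Y$ by raising the capacity of slot 1 to $L$ and that of slot 3 by one. On $Y'$, run the flow from $W_\rho$ for unit time, with $p_1=2L+2\rho$, $p_3=K$ and all other slots closed.

We consider only the top two levels of slot 3. For large $K$, it is optimal there to offer slot 3 alone until it is full, and then slot 1 alone. To verify this, note that the value of this policy with time $\tau\le1$ to go is
$$
K(1-e^{-q_3\tau})(1-\theta_3')+G_\tau(x),
$$
where $G_\tau$ does not depend on $K$. If $\theta_3'=0$, the margin of slot 3 is $Ke^{-q_3\tau}+O(1)$, so it blocks slot 1. If $\theta_3'=1$ and $x_1<L$, the margin of slot 1 is non-negative. This holds because $p_1x_1+W_\rho$ is increasing in $x_1$, and always offering slot 1 preserves monotonicity. The value of the policy therefore solves the differential equation.

Let $N$ be the number of slot 1 sales that this policy would make without the limit $L$. Its law depends only on $\theta_3'$ and is dominated by a Poisson law with mean 1. Let $\mu_0$ and $\mu_1$ be its means for $\theta_3'=0$ and $\theta_3'=1$. Then $\delta:=\mu_1-\mu_0$ is positive and depends only on $q_1$ and $q_3$.

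For $x_1\le\bar y_1$, ignoring the limit $L$ causes an error $o(1)$ as $L\to\infty$, since the payoffs grow polynomially and $N$ has Poisson tails. Expanding $\mathbb E[W_\rho(x+N1_1)+p_1N]$ shows that the flow produces
$$
W_\rho-2\delta x_1\theta_3'-2\mu_0x_1+b(\theta_2,\theta_3')+o(1),
$$
where the function $b$ may depend on $L$ and $K$.

Add $2\mu_0x_1$ and a large multiple of the function from Step 2 for $Y'$. Then apply $Q_3$ and restrict to $Y$. On the top two levels of slot 2, the maximum selects $\theta_3'=\theta_2$ and equals
$$
W_{\rho+\delta}+b(\theta_2,\theta_2)+o(1).
$$
Remove $b(\theta_2,\theta_2)$ on these two levels by an affine function, and apply $Q_2$. As $W_{\rho+\delta}$ is non-increasing in $\theta_2$, the result is $W_{\rho+\delta}+o(1)$ on all of $Y$. Letting $L\to\infty$ completes the induction.

*Step 4: $\mathcal K(Y)$ contains all functions of one coordinate.*

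Dividing $W_\rho$ by $2\rho$ and letting $\rho\to\infty$ gives $-x_1\theta_2\in\mathcal K(Y)$. Let $Y'$ have one more level in slot 2. For every $k$,
$$
Q_2\big(k(x_2-\bar y_2)-x_1\theta_2'\big)=(k-x_1)^+\quad\text{on }Y .
$$
These functions and the affine ones generate all convex functions of $x_1$. Every function of $x_1$ is a convex function plus a positive multiple of $-x_1^2$, so it belongs to $\mathcal K(Y)$. Any three distinct slots can play the roles of 1, 2 and 3, which proves the claim.

*Step 5: $\mathcal K(Y)$ contains all functions.*

Suppose it contains all functions of $k-1$ coordinates, where $k\ge2$. Consider any $k$ slots, labelled $1,\dots,k$. Fix $y\in Y$ and a set $E$ of integers, and put
$$
m_1=[x_1\in E],\qquad m_s=\kappa^{1-s}[x_s\ne y_s]\ \ (2\le s\le k),\qquad m_s=0\ \ (s>k).
$$
Let $Y'$ have one more level in every slot. Let $W$ be a sum of functions of one coordinate with increments $m_s$ on $Y'$. By Step 4, both $W$ and $-W$ lie in $\mathcal K(Y')$. Hence so does $\mathcal A_0W=\lim_{\tau\downarrow0}(\Phi^0_\tau W-W)/\tau$.

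If $x_s\ne y_s$ for some $s\in\{2,\dots,k\}$, the largest such $s$ blocks the other slots. Therefore, on $Y$,
$$
\mathcal A_0W=q_1[x_1\in E]\prod_{s=2}^k[x_s=y_s]+\text{a function of }x_2,\dots,x_k .
$$
Taking $E=\{y_1\}$ and then its complement gives $\pm\prod_{s\le k}[x_s=y_s]\in\mathcal K(Y)$. Induction on $k$ completes the proof. ∎

### 4.2 Realising Shapes with Time-Varying Revenues

The preceding proof adds value functions, whereas a DP with independent arrivals only composes operators. We now show that one spare slot can perform the addition.

#### 4.2.1 Timer Programs

Let $n=\bar s-1\ge3$. We call slot $\bar s$ the *timer* and put $q=q_{\bar s}$. Given $Y\subset\mathbb Z^n$, choose $X\subset\mathbb Z^n$ as in (4) for the first $n$ slots, with the timer closed.

In this subsection we allow $\lambda\in[0,1)$. For $\lambda>0$, a period has length $\lambda$ and all durations are multiples of $\lambda$. The case $\lambda=0$ denotes the flow.

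A *program* consists of an initial timer stock $z_0\ge1$ and a finite list of phases. Each phase has a duration, a revenue vector $p\in\mathbb R^n$ and a threshold $l\in\{1,\dots,z_0\}$. It is run as follows.

- While the stock $z$ exceeds $l$, only the timer is offered. The stock falls at rate $q$ and nothing is earned.
- While $z\le l$, the timer is closed. The other slots are sold optimally in the reduced problem, with revenues $p$.

The terminal value is zero. The *value* of the program is the optimal expected revenue from $(x,z_0)$, as a function of $x\in X$. Continuation values are non-increasing in $x$, so a revenue of zero has the same effect as closing a slot.

To obtain exact shapes, we carry the target along as a parameter. Let $P$ be the orthogonal projection of $\mathbb R^Y$ onto the orthogonal complement of the affine functions. Let $\mathbb B$ be the closed unit ball of its range. For a value function $V$, we write $PV$ for the projection of $y\mapsto V(x(y))$.

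Call a family $(g_F)_{F\in\mathbb B}$ of functions on $X$ *attainable* if it is a uniform limit of families of the form "program value plus affine function". Within each approximating family, the initial stock, durations and thresholds are fixed. The revenues and the affine function depend continuously on $F$.

Attainable families are closed under multiplication by continuous non-negative functions of $F$, by scaling the revenues. They are also closed under the reduced step, or the flow if $\lambda=0$. For this we prefix a phase with threshold $z_0$ and use (3).

**Lemma 8.** The sum of two attainable families is attainable.

The thresholds of a program are imposed on the seller. The next lemma says that suitable timer revenues make them optimal. A *schedule* is a finite list of phases, each with a duration and a non-negative revenue vector for all $n+1$ slots. Its value is that of the reduced problem with terminal value zero.

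**Lemma 9.** Consider a family of programs as above, and give the timer capacity $z_0$. For every $\varepsilon>0$ there is a family of schedules, with fixed durations and revenues continuous in $F$, with the following property. At $x_{\bar s}=0$, the schedule values differ from the program values by a constant, up to a uniform error $\varepsilon$.

**Proposition 10.** For $n\ge3$, $\lambda\in[0,1)$ and a box $Y\subset\mathbb Z^n$, there are capacities and a family of schedules, with fixed durations and revenues $p^F$ continuous in $F$, whose values $W^F$ satisfy
$$
\|PW^F-F\|\le\tfrac14\qquad\text{for all }F\in\mathbb B .
$$

*Proof.* By Lemma 8 and the remarks before it, the constant attainable families form an invariant cone. This cone contains $\mathcal K_X$. By (4), it contains functions $g_y$ and $\tilde g_y$ that equal $[x=y]$ and $-[x=y]$ on $Y$. The family
$$
F\mapsto\sum_{y\in Y}\big(F(y)^+g_y+F(y)^-\tilde g_y\big)
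$$
is then attainable, and it equals $F$ on $Y$. Approximate it by programs and apply Lemma 9. ∎

#### 4.2.2 Proof of Theorems 1 and 2 and Corollary 5

We use the following consequence of Brouwer's theorem.

> **(B)** If $\Psi:\mathbb B\to\operatorname{range}P$ is continuous and $\|\Psi(F)-F\|\le\frac12$ on $\mathbb B$, then $\Psi(\mathbb B)\supseteq\frac12\mathbb B$.

Indeed, for $F^*\in\frac12\mathbb B$, the map $F\mapsto F^*+F-\Psi(F)$ sends $\mathbb B$ into itself. Its fixed point satisfies $\Psi(F)=F^*$.

*Proof of Theorem 1.* Take the capacities and horizon from Proposition 10, and use the revenues $Kp^F$ in (1). Let $V_1^F$ be the resulting value function, which is continuous in $F$.

Since $C/K\to0$, Lemma 6(c) and backward induction give $V_1^F/K\to W^F$ uniformly in $F$. For all large $K$, (B) therefore applies to $\Psi(F)=PV_1^F/K$. Thus $PV_1^F$ takes every value in $\frac K2\mathbb B$. For large $K$, this ball contains the projection of the target. ∎

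*Proof of Theorem 2.* We use the fixed point identified in [1],
$$
V^*(x)=(r+\bar d)\mathbf 1^\top(\bar x-x)-C(\bar x).
$$
The marginal cost bound implies that, with constant revenue $r$, no policy earns more than $V^*$. Charging $\bar d$ until all slots are full attains $V^*$ in the limit of a long horizon. Hence $\mathcal T^N(-C)\to V^*$ as $N\to\infty$.

Apply Proposition 10 to the logit model with the single charge $\bar d$, and let $\bar h$ be its function $h$. Use the revenues $r+\delta p^F$, followed by $N$ periods with revenue $r$. Choose $N=N(\delta)$ so that $\mathcal T^N(-C)=V^*+o(\delta)$ as $\delta\downarrow0$.

Write $V_t=V^*+\delta W_t$. During the first part of the horizon, (1) becomes
$$
W_t(x)=W_{t+1}(x)+\frac\lambda\delta\max_d\sum_{s\text{ open}}\Pi_s(d)(d_s-\bar d+\delta m_s),
$$
where $m_s=p^F_{s,t}+W_{t+1}(x+1_s)-W_{t+1}(x)$.

The maximum is at least $\delta\bar h(m)\ge0$. The booking probability of an open slot is bounded away from zero. For bounded margins, a maximiser must therefore have $\bar d-d_s=O(\delta)$ for every open slot. Hence the maximum is $\delta\bar h(m)+O(\delta^2)$.

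The first part of the horizon has fixed length, so $W_1\to W^F$ uniformly in $F$. Choose $\delta$ so small that $\delta p^F\le\eta\mathbf 1$ in every phase and (B) applies to $PW_1$. As $V^*$ is affine, $PV_1$ takes every value in $\frac\delta2\mathbb B$. ∎

*Proof of Corollary 5.* Suppose that only slot 1 is offered, with margin $m$. The derivative of $(d+m)v_1(d)/(1+v_1(d))$ has the sign of
$$
\frac{1+v_1(d)}{|\beta_d|}-d-m,
$$
which is strictly decreasing in $d$. Thus each charge in $[\underline d,\bar d]$ is uniquely optimal for some $m$. Closing the slot is uniquely optimal for $m<-\bar d$.

Choose margins $m(y)$ that induce $\sigma(y)$. On a box with one more level in slot 1, choose $F$ with $F(y+1_1)-F(y)=m(y)$, and apply Theorem 1. Now prefix one period. In it, let the revenue of slot 1 cancel the slope of the affine term, and close the other slots by sufficiently negative revenues. ∎

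### 4.3 Removing Time Dependence: Proof of Theorem 3

Apply Proposition 10 with $\lambda=0$ and $n=\bar s-2$. This gives schedules for slots $1,\dots,\bar s-1$, which we call *ordinary*. Let their capacities be $\bar x_s$. Let the phases $i=1,\dots,N$ have durations $\tau_i>0$ and revenues $p^{i}=p^{i,F}$, all at most $B$. The total revenue from ordinary slots is then at most $B_0:=B\sum_{s<\bar s}\bar x_s$.

We call slot $\bar s$ the *clock* and put $q=q_{\bar s}$. Each phase will be represented by one area. That area is too rare to matter before its phase, and is diverted to the clock afterwards.

We first work in the reduced problem. For now, revenues may depend on the area, and each capacity applies to the total over all areas.

*Areas and horizon.* For a large integer $M$, set
$$
\varepsilon_i=M^{-N-i},\qquad n_i=\lceil\tau_i/\varepsilon_i\rceil,\qquad t_i=n_1+\dots+n_i,\qquad t_0=0,\qquad\bar t=t_N .
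$$
Area $i\in\{1,\dots,N\}$ has arrival probability $\lambda\pi(i)=\varepsilon_i$ and ordinary revenues $p^i$. Area 0 has arrival probability $\varepsilon_0:=\varepsilon_N$ and ordinary revenues zero. A last area takes the remaining probability and has revenue zero in every slot.

*The clock.* Give the clock capacity $\bar t$, which never binds. For a large number $\Lambda$, let its $(k+1)$-th order add $c(k)=\Lambda^{2k+2}$ to the terminal cost. Area $i\in\{0,\dots,N\}$ has clock revenue
$$
w_i=\Lambda^{2(\bar t-t_i)+1}.
$$

Let $U_t(z)$ be the value when only the clock is sold and it holds $z\le t-1$ orders. Put $\gamma_t(z)=U_{t+1}(z)-U_{t+1}(z+1)$ and $\delta=(\varepsilon_0q)^{\bar t}$. We claim that
$$
\delta\,c(z+\bar t-t)\le\gamma_t(z)\le c(z+\bar t-t).\tag{5}
$$

For the upper bound, start from $z+1$ and copy an optimal policy for $z$. The additional cost is at most $c(z+\bar t-t)$.

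This bound is less than $w_0$, so the clock is always offered to area 0. Starting from $z+1$, the final count is therefore $z+1+\bar t-t$ with probability at least $\delta$. Copying that policy from $z$ gives the lower bound.

If $\delta\Lambda\ge2$, then (5) implies
$$
w_i-\gamma_t(z)\ge\Lambda-1\ \text{ if }t-z>t_i,\qquad
w_i-\gamma_t(z)\le-\Lambda\ \text{ if }t-z\le t_i.\tag{6}
$$
The clock margin of the last area is also at most $-\Lambda$.

Let $G_t(x,z)$ be the optimal ordinary revenue under the following rule. A customer from area $i\le N$ is offered only the clock if $t-z>t_i$. Every other customer may be offered only ordinary slots. The function $G_t$ lies in $[0,B_0]$ and does not depend on $\Lambda$.

By (6) and Lemma 6(a,b), for large $\Lambda$ the function $U_t(z)+G_t(x,z)$ satisfies the reduced recursion at all states with $z\le t-1$. It is therefore the reduced value function on these states.

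*Comparison with the schedule.* Consider an ideal problem in which area $i\ge1$ may book ordinary slots exactly when $t_{i-1}<t\le t_i$. Its value is an Euler approximation of the schedule, with $n_i$ steps of size $\varepsilon_i$ in phase $i$. It converges to $W^F$, uniformly in $F$, as $M\to\infty$.

Let $z_t$ be the clock count before period $t$. The two problems differ only if a customer from some area $i\in\{1,\dots,N\}$ arrives when $t\le t_{i-1}$, or when $t_i<t\le t_i+z_t$.

Let $Z$ be the total number of arrivals from areas $0,\dots,N$. Then $z_t\le Z$ and $\mathbb EZ=O(M^{N-1})$. The arrival in period $t$ is independent of $z_t$. The probability that the problems differ is therefore at most
$$
\sum_{i=1}^N\varepsilon_i\,(t_{i-1}+\mathbb EZ)=O(1/M).
$$

Observing the clock is of no use in the ideal problem. A policy for either problem can be followed in the other until the first difference occurs. Their values thus differ by $O(B_0/M)$.

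Fix $M$ so large that $\|PG_1(\cdot,0)-F\|\le\frac38$ on $\mathbb B$. This fixes the areas, their probabilities and the horizon. Then fix a sufficiently large $\Lambda$.

*Return to (1).* Give every area its own capacity $\bar x_s$ in each ordinary slot, and $\bar t$ in the clock. Replace the shared limit on ordinary slot $s$ by the terminal penalty $\psi_s(k)=B(k-\bar x_s)^+$ on its total $k$.

This leaves the reduced values unchanged within the limits. To see this, extend them by truncating the totals at the limits and subtracting the penalties. The extension satisfies the new recursion, because an order beyond a limit has a non-positive margin.

Let $\psi_{\bar s}(z)=\sum_{k<z}c(k)$, and let $p_{a,s}$ denote the revenues assigned above. Let $R$ bound them for all $F\in\mathbb B$. Put
$$
r=KR,\qquad c_{a,s}=K(R-p_{a,s}),\qquad\varphi_s=K\psi_s .
$$
This is a time-invariant problem with a cost of the form (2).

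The function $V_t+\sum_{a,s}c_{a,s}x_{a,s}$ satisfies (1) with revenues $Kp_{a,s}$ and cost $K\sum_s\psi_s$. After division by $K$, it converges to the reduced value, uniformly in $F$, by Lemma 6(c). For all large $K$, (B) therefore applies to $F\mapsto PV_1/K$. Hence $PV_1$ takes every value in $\frac K2\mathbb B$, and the theorem follows by taking $K$ large. ∎

## 5 Illustrative Example

The general constructions are large, but the effect of blocking can be checked by hand. Take one area, two slots, $\bar x=(2,1)$, $C=0$ and $\lambda=4/5$. Use the logit model with $D_s=\{0\}$ and attractions $v=(15,\,5/3)$.

When offered alone, the slots sell with probabilities $3/4$ and $1/2$ per period. Offering slot 2 alone is optimal whenever $\frac58m_2\ge m_1^+$. Table 1 lists the revenues and the exact value function.

*Table 1: Revenues and values. Each triple lists $x_1=0,1,2$.*

| $t$ | $(r_{1,t},r_{2,t})$ | $V_t(\cdot,0)$ | $V_t(\cdot,1)$ |
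|---|---|---|---|
| 4 | $(64,128)$ | $(64,64,64)$ | $(48,48,0)$ |
| 3 | $(48,96)$ | $(104,104,80)$ | $(84,48,0)$ |
| 2 | $(0,56)$ | $(122,104,80)$ | $(84,48,0)$ |
| 1 | $(0,56)$ | $(131,104,80)$ | $(84,48,0)$ |

In periods 3 and 4, slot 2 blocks slot 1. In periods 1 and 2, the seller may remove this obstacle by selling slot 2 cheaply, which is strictly profitable only if $x_1=0$. Since $131+80>2\cdot104$, the function $V_1$ has no concave extension.

## 6 Conclusions and Future Work

Under regular choice with strict substitution, sections of the value function are arbitrary up to an affine term. This holds with four slots if revenues vary over time, and with five slots in a time-invariant problem with several areas and a convex cost. An algorithm whose bounds rely on exact concavity or submodularity therefore needs hypotheses that exclude these instances.

The results concern exact shape. The capacities and horizons may be very large, and so may the number of areas in Theorem 3. The affine term may be much larger than the prescribed function. Concave approximations can therefore still be accurate relative to total revenue.

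Three questions remain. The first is how large a prescribed shape can be relative to the affine term. The second is whether the spare slots in Theorems 1–3 are needed. The third concerns the time-invariant problem with one area and an affine cost. Proposition 4 excludes a general induction over a shape cone for that problem, but our theorems do not determine which value functions occur in it.

## Appendix

*Proof of Lemma 6.*

(a) Given $d$, close all slots with $m_s\le0$. By Assumption 1, the resulting value is at least $\sum_s\Pi_s(d)m_s^+$. Thus $h(m)\ge h(m^+)$. The reverse inequality follows from monotonicity.

(b) The hypothesis implies $m_s\ge0$. Assumption 2 gives
$$
\sum_k\Pi_km_k^+\le\Big(\Pi_s+\kappa\sum_{k\ne s}\Pi_k\Big)m_s\le q_sm_s .
$$
Offering slot $s$ alone approaches this bound.

(c) We have $H(Km)\le Kh(m)+H(0)$. Evaluating at each fixed $d$ gives $\liminf H(Km)/K\ge h(m)$. For each set of infinite entries, the functions $m\mapsto H(Km)/K$ are 1-Lipschitz. Pointwise convergence is therefore uniform on bounded sets. ∎

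*Proof of Lemma 7.*

(a) The function is $\Phi^{1_s}_\tau0$, where $q_s\tau=\mathbb EN$. Its second difference is computed directly. In particular, $\mathcal K$ contains a strictly concave function $u(x_s)$.

(b) Run the flow with $p_s=0$ and all other slots closed, and let $\tau\to\infty$. This shows that $\mathcal K$ is preserved by
$$
(M_sW)(x):=\max_{k\ge0}W(x+k1_s).
$$
Subtract an affine function from $u$ so that it vanishes on the top two levels. It is then negative on all lower levels. For large $K$ we have $Q_sW=M_s(W+Ku)$.

(c) By (3) and continuity, it suffices to consider $\Phi^0_\tau$ and the restriction of some $W\in\mathcal K$. For each $s$ with $\bar y_s<\bar x_s$, adjust $u$ by an affine function so that its unique maximum is zero, attained at $\bar y_s$. Then $M_su$ vanishes for $x_s\le\bar y_s$ and is negative otherwise.

Add large multiples of these functions to $W$. We obtain $W'\in\mathcal K$ that equals $W$ on $Y$ and is below $\min_YW$ outside $Y$. Under $\Phi^0_\tau$, values in $Y$ do not decrease. Values outside $Y$ remain below $\min_YW$, because the state cannot return to $Y$. Orders that leave $Y$ therefore have negative margins. By Lemma 6(a), $(\Phi_\tau^0W')|_Y$ is the flow of $W|_Y$ on $Y$. ∎

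*Proof of Lemma 8.* It suffices to treat the values $g$ and $g'$ of two families of programs, with initial stocks $z_0$ and $z_0'$. Put $L=z_0+z_0'$. Let $R>0$ bound the revenues of the programs for $g$.

Start with stock $L+\lfloor qN\rfloor$ and run the following stages in order.

1. Wait for a time $N$, with threshold $L$ and revenues zero.
2. Run the program for $g'$, with thresholds raised by $z_0$ and revenues raised by $R$.
3. Run for a time $T$, with threshold $L$ and all revenues equal to $R$.
4. Wait for a time $T'$, with threshold $z_0$ and revenues zero.
5. Run the program for $g$.

We choose $T$ large, then $N$, and then $T'$. All continuation values are bounded by total capacity times the largest revenue, independently of these choices.

Suppose stage 3 starts with stock at most $L$. No subsequent order earns more than $R$, and the seller can fill all $n$ slots with probability tending to one as $T\to\infty$. The value at that point thus tends to
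$$
\ell(x):=R\,\mathbf 1^\top(\bar x-x),
$$
uniformly in the stock and in $T'$. The slope of $\ell$ cancels the increase in revenues in stage 2, as in (3). If stage 2 starts with stock $L$, its value is therefore arbitrarily close to $g'+\ell$.

Suppose instead that stage 2 starts with stock at least $L+N^{1/4}$. As $N\to\infty$, the stock stays above $L$ throughout stages 2 and 3 with probability tending to one. On this event no other slot is sold in these stages. For large $T'$, stage 4 ends with stock $z_0$ with probability arbitrarily close to one. The value is therefore arbitrarily close to $g$.

The number of potential timer sales in stage 1 is binomial or Poisson, with mean $qN$ and variance $q(1-\lambda q)N$. By the central limit theorem, each of the two cases above has probability tending to $\frac12$.

The value of the combined program is thus arbitrarily close to $\frac12(g+g'+\ell)$. All estimates are uniform in $F$, since the revenues are uniformly bounded. Scaling by two proves the lemma. ∎

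*Proof of Lemma 9.* We first choose timer revenues $w$ in the problem where only the timer is sold. Let $U(z)$ be its value with stock $z\in\{0,\dots,z_0+1\}$, and let $\gamma(z)=U(z)-U(z-1)$. We suppress the dependence on time.

Append a final phase with timer revenue 1. Let it last $z_0+1$ periods, or unit time if $\lambda=0$. At its start, $\gamma(z)$ is the probability of at least $z$ potential sales. It is therefore positive and strictly decreasing in $z$.

Now proceed backwards through the program. When the threshold is $l$, set
$$
w=\tfrac12\big(\gamma(l)+\gamma(l+1)\big),
$$
using the continuation value if $\lambda>0$. Put $e(z)=(w-\gamma(z))^+$ and $e(0)=0$. In backward time, $\gamma(z)$ changes at rate $q(e(z)-e(z-1))$.

As long as $\gamma$ is decreasing in $z$, this rate is non-negative. For $z\ge2$ it is at most $q(\gamma(z-1)-\gamma(z))$. Each gap $\gamma(z)-\gamma(z+1)$ therefore decreases at a rate of at most $q$ times its size. Since $\lambda q<1$, the gaps stay bounded away from zero over the finite horizon. Consequently $w-\gamma(z)$ is uniformly positive for $z>l$ and uniformly negative for $1\le z\le l$.

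In the problem with all slots, give the timer revenue $Kw$. Give the other slots their program revenues, and zero in the appended phase. Let $G(x,z)$ be the continuation value of the program, which is bounded independently of $K$ and $F$.

For large $K$, the function $KU(z)+G(x,z)$ satisfies the reduced recursion. Indeed, the timer blocks the other slots when $z>l$, by Lemma 6(b). It has a negative margin when $z\le l$, so Lemma 6(a) applies. At stock $z_0$, the value is thus the program value plus a constant.

If $\lambda=0$, then $w$ is piecewise continuous in time. After fixing $K$, we approximate $w$ uniformly by a step function, which changes the value by at most $\varepsilon$.

Finally, reduced values with terminal value zero are non-increasing in the orders. By Lemma 6(a), negative revenues may therefore be replaced by zero. ∎
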